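\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Dimension-Free Bounds on the Growth Rate\\ at All Temperatures\\ on Undirected or Unimodular Transitive Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\maketitle

\begin{abstract}
A stochastic linear system on a vertex-transitive graph of bounded degree is examined in max-plus algebra (directed last passage percolation) and at positive temperature (directed polymers). The rows of the transition matrix are independent and associated, and the weights are either bounded, or independent, log-concave and unbounded above. If the system is unimodular, or the graph is undirected with i.i.d.\ weights, we prove that a lower and an upper bound on the growth rate, both computed from $m$ steps, differ by $O((\log m/m)^{1/4})$. The estimate is uniform in the graph and the temperature, so the growth rate is determined by the local structure of the graph. We also show that this locality fails for general directed transitive graphs, even with i.i.d.\ Bernoulli weights.
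\end{abstract}

\section{Introduction}

Networks whose nodes wait for one another are described by random linear recursions in max-plus algebra, and the growth rate $\lambda$ of the state vector gives their cycle time \cite{BCOQ}. Since $\lambda$ is seldom known exactly, it is usually estimated from a product of $m$ transition matrices. Krivulin \cite{Krivulin} gave several such bounds, and showed that the upper one has error at most $C/m$ when all matrix entries are finite.

Large networks are sparse, and that error estimate does not apply to them. With i.i.d.\ bounded weights on a large graph of bounded degree, the upper bound of \cite{Krivulin} for a fixed $m$ is close to the largest possible weight, whatever $\lambda$ may be. This raises the question of whether a number of steps independent of the dimension can determine $\lambda$ to a given accuracy.

The same question arises for ordinary products of nonnegative matrices, where $\lambda$ is the free energy of a directed polymer. Comparison with a branching random walk yields upper bounds, used by Baccelli and Konstantopoulos \cite{BK} for cycle times and by Comets and Vargas \cite{CV} for polymers. On the integer lattice, the latter bounds converge to $\lambda$ \cite{CV}, and rates for the lower bounds are known \cite{AZ}. The proof in \cite{CV} pays for the number of nodes reachable in $m$ steps, and does not work when that number grows exponentially. Polymers on general graphs are studied in \cite{CSZ}. For the critical probability of percolation, the analogous question is Schramm's locality conjecture, proved for graphs of uniformly exponential growth in \cite{Hutchcroft} and in general in \cite{EH}.

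In this paper, we answer the question for systems whose law is invariant under a transitive group. The rows are assumed independent and associated, with bounded or suitable log-concave entries (Section~\ref{S-sys}). Let $L_m$ be the row bound of \cite{Krivulin}, and let $U_m$ be the bound of \cite{CV}. Suppose that the system is unimodular, or that the graph is undirected with i.i.d.\ weights. For degrees at most $d$ and entries of range at most $\sigma$, Theorem~\ref{T-main} gives
$$
L_m\leq\lambda\leq U_m,
\qquad
U_m-L_m\leq130\,\sigma\left(\frac{\log d\,\log(dm)}{m}\right)^{1/4}
$$
at every temperature, including zero. No condition on the size or growth of the graph is needed. In particular, for such weights the time constant and the free energy are local, with a polynomial rate, on all undirected transitive graphs. Theorem~\ref{T-counter} shows that transitivity alone is not enough: on directed graphs that are not unimodular, $\lambda$ can jump in a local limit, and $U_m$ need not converge to $\lambda$.

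We first fix the algebraic notation, describe the systems, and recall the two bounds. Two auxiliary inequalities then lead to the error analysis. The counterexample comes last.

\section{Idempotent Algebra and Its Deformation}

Put $\varepsilon=-\infty$ and $\mathbb{R}_\varepsilon=\mathbb{R}\cup\{\varepsilon\}$. For an inverse temperature $0<\beta<\infty$, define
$$
x\oplus y=\beta^{-1}\log(e^{\beta x}+e^{\beta y}),
\qquad
x\otimes y=x+y.
$$
For $\beta=\infty$, put $x\oplus y=\max(x,y)$. Thus max-plus algebra is the limit of algebras isomorphic to that of the nonnegative reals \cite{Litvinov}. Matrix products are formed with these operations, and $\bm{0}$ is the vector of zeros. Exponentials, logarithms and powers have their conventional meaning.

If $x=x_1\oplus\cdots\oplus x_n$ and $\theta$ is a real number with $0<\theta\leq\beta$, then
\begin{equation}\label{I-sum}
\max_jx_j\leq x\leq\max_jx_j+\frac{\log n}{\beta},
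\qquad
e^{\theta x}\leq\sum_{j=1}^ne^{\theta x_j}\leq n^{1-\theta/\beta}e^{\theta x}.
\end{equation}
For finite $\beta$, we use the function
$$
\varphi(x)=\min(1,e^{\beta x}),
$$
which satisfies $\varphi(x)\leq e^{\theta x}$ whenever $0<\theta\leq\beta$.

A random vector is \emph{associated} if any two bounded nondecreasing functions of it have nonnegative covariance. The same then holds for two nonincreasing functions. Nondecreasing functions of independent real variables form an associated vector, and a union of independent associated vectors is associated \cite{EPW}.

\section{Stochastic Dynamical Systems}\label{S-sys}

Let $V$ be a finite or countable set of nodes. We examine the system
$$
\bm{x}(k)=A^T(k)\otimes\bm{x}(k-1),
$$
where $A(1),A(2),\ldots$ are independent copies of a random matrix $A=(a_{ij})_{i,j\in V}$. We write $A_t=A(1)\otimes\cdots\otimes A(t)$, with $A_0$ the identity. The following assumptions hold throughout.
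\begin{itemize}
\item[(A1)] The entry $a_{ij}$ is finite if $(i,j)$ is an arc of a fixed directed graph, and equals $\varepsilon$ otherwise. All in-degrees and out-degrees lie between $1$ and $d$, where $d\geq2$. Loops are allowed.
\item[(A2)] The rows of $A$ are independent, and each row is associated.
\item[(A3)] The law of $A$ is invariant under a transitive group of permutations of $V$, acting on rows and columns simultaneously.
\end{itemize}
We also assume one of two conditions on the finite entries.
\begin{itemize}
\item[(B)] Each of them takes values in an interval of length $\sigma>0$. The interval may depend on the entry.
\item[(C)] Those in one row are either independent or all equal. Each has a log-concave density whose support is unbounded above.
\end{itemize}
Condition (C) covers Gaussian, exponential and Erlang weights. Under (C), a \emph{constant} means a number that depends only on $d$ and on the laws of the entries in one row. It depends neither on the graph nor on $\beta$.

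The system is called \emph{unimodular} if
$$
\sum_jQ(i,j)=\sum_jQ(j,i)
$$
for every nonnegative function $Q$ invariant under the group in (A3). This mass transport identity holds for all finite $V$, and for a countable group acting on itself by translations \cite[Chapter~8]{LP}.

The system is called \emph{undirected} if the reverse of every arc is an arc, and one of the following holds. Either the entries are independent and $a_{ij}$ has the law of $a_{ji}$, or $a_{ij}=\tau_i$ on all arcs, with i.i.d.\ node weights $\tau_i$. An undirected system need not be unimodular.

For example, the test system of \cite{Krivulin}, a $(2\times2)$-matrix with i.i.d.\ exponential entries, belongs to both classes. Node weights on an undirected transitive graph give the usual models of directed last passage percolation when $\beta=\infty$, and of a directed polymer when $\beta<\infty$.

Fix a node $i$, and introduce the row and column sums
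$$
M_t=(A_t\otimes\bm{0})_i,
\qquad
M_t^*=(A_t^T\otimes\bm{0})_i.
$$
By (A3), their laws do not depend on $i$.

\begin{lemma}\label{L-conc}
Under (B), for all $t\geq1$ and $0\leq s\leq1/\sigma$,
\begin{equation}\label{I-conc}
\E e^{s(M_t-\E M_t)}\leq e^{\sigma^2s^2t},
\end{equation}
and the same is true of $M_t^*$. Under (C), both statements hold with a suitable constant $\sigma$.
\end{lemma}

\begin{proof}
Under (B), changing one matrix changes $M_t$ by at most $\sigma$, and the bounded differences inequality \cite{McDiarmid} applies.

A log-concave law on the line satisfies a Poincar\'e inequality \cite{Bobkov}. By \cite{BL}, a product of laws with a common Poincar\'e constant satisfies
$$
\mathrm{Ent}(e^f)\leq K\,\E[|\nabla f|^2e^f]
$$
whenever all partial derivatives of $f$ are bounded in modulus by $c$. Here $c,K>0$ depend only on that constant. Under (C) with finite $\beta$, the partial derivatives of $M_t$ in the underlying independent variables lie in $[0,1]$ and sum to $t$. Taking $f=sM_t$, we find that $s^{-1}\log\E e^{sM_t}$ has derivative at most $Kt$ on $(0,c)$. Integration gives (\ref{I-conc}), and the case $\beta=\infty$ follows in the limit. The proof for $M_t^*$ is identical.
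\end{proof}

\section{Straightforward Lower and Upper Bounds}

For $m\geq1$, define
$$
L_m=\frac{\E M_m}{m},
\qquad
G_m(\theta)=\sum_j\E e^{\theta(A_m)_{ij}},
\qquad
U_m=\inf_{0<\theta\leq\beta}\frac{\log G_m(\theta)}{\theta m},
$$
where $\theta$ is always finite. For $\beta=\infty$, the number $L_m$ is the bound in \cite[Lemma~2]{Krivulin}. Up to normalization, $U_m$ is the bound in \cite[Theorem~3.3]{CV}. Both involve only the part of the system within $m$ steps of $i$.

\begin{lemma}\label{L-simple}
The sequence $\E M_t$ is superadditive. For $\theta\leq\beta$, the sequence $\E e^{\theta M_t}$ is supermultiplicative and $G_t(\theta)$ is submultiplicative. The growth rate $\lambda=\lim L_m$ exists, and
$$
L_1\leq L_m\leq\lambda\leq U_m\leq U_1\leq L_1+\sigma(1+\log d).
$$
\end{lemma}

\begin{proof}
Let $M_t(j)$ be the sum of row $j$ of $A(s+1)\otimes\cdots\otimes A(s+t)$. For finite $\beta$, the numbers $P_j=e^{\beta((A_s)_{ij}-M_s)}$ sum to one, and
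$$
e^{\beta M_{s+t}}=e^{\beta M_s}\sum_jP_je^{\beta M_t(j)}.
$$
Independence and the concavity of $\log z$ and $z^{\theta/\beta}$ give the first two assertions. For $\beta=\infty$, use a node $j$ at which $(A_s)_{ij}$ is largest.

Submultiplicativity follows from (\ref{I-sum}), and gives $U_m\leq U_1$. Moreover,
$$
\theta\,\E M_{km}\leq\log G_{km}(\theta)\leq k\log G_m(\theta),
$$
so that $\lambda\leq U_m$. For the last inequality, apply (\ref{I-sum}) and (\ref{I-conc}) with $\theta=\min(\beta,1/\sigma)$.
\end{proof}

When $V$ is finite, (\ref{I-conc}) shows that the largest entry of $A_t$ has mean $\E M_t+o(t)$. Hence for $\beta=\infty$ our $\lambda$ is the growth rate considered in \cite{Krivulin}.

\section{Two Auxiliary Bounds}

In this section $\beta$ is finite. A path $\pi=(i_0,\ldots,i_t)$ starting at $i_0=i$ has \emph{weight}, \emph{height} and \emph{share}
$$
w(\pi)=\sum_{k=1}^ta_{i_{k-1}i_k}(k),
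\qquad
x(\pi)=(A_t)_{i_0i_t},
\qquad
\nu(\pi)=e^{\beta(w(\pi)-x(\pi))}.
$$
The shares of all paths with given length and endpoints sum to one. We write $x_k$ for the height of the initial segment of length $k$. Paths starting at a later time are treated in the same way, using the corresponding matrices. If $\pi$ consists of $\rho$ followed by $\rho'$, then
\begin{equation}\label{I-concat}
x(\pi)\geq x(\rho)+x(\rho'),
\qquad
\nu(\pi)\leq\nu(\rho)\nu(\rho')\leq\nu(\rho).
\end{equation}

A random family of paths is \emph{adapted} if membership of a path of length $l$ is determined by $A(1),\ldots,A(l)$ and by auxiliary variables independent of all the $A(k)$.

Let $\bm{g}$ be a vector with i.i.d.\ entries in $\mathbb{R}_\varepsilon$, independent of the matrices. Put
$$
F(s,\bm{g})=\E\varphi((A_s\otimes\bm{g})_i),
\qquad
f(z)=\E\varphi(z+g_i).
$$
The first bound says that when $F$ is small, the paths that contribute to it can be intercepted by a family of small total share. This holds however many nodes are reachable. The idea is adapted from the counting of pivotal edges by Duminil-Copin and Tassion \cite{DCT}.

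\begin{lemma}\label{L-cut}
For any $s\geq0$ and any such $\bm{g}$, there are adapted families $\mathcal{C}$, of paths of length at most $s$, and $\mathcal{D}$, of paths of length $s$, with the following properties. Every path of length $s$ from $i$ has an initial segment in $\mathcal{C}$ or belongs to $\mathcal{D}$, and
$$
\E\sum_{\pi\in\mathcal{C}}\nu(\pi)\leq ds^2F(s,\bm{g}),
\qquad
\E\sum_{\pi\in\mathcal{D}}\nu(\pi)f(x(\pi))\leq(s+1)F(s,\bm{g}).
$$
\end{lemma}

\begin{proof}
Take an independent copy $A'(k)$ of the sequence of matrices. Along a path, put $h_s=g_{i_s}$ and
$$
h_k=(A(k+1)\otimes A'(k+2)\otimes\cdots\otimes A'(s)\otimes\bm{g})_{i_k},
\qquad0\leq k<s.
$$
Say that an alarm occurs at time $k<s$ if $x_k+h_k\geq0$. Let $\mathcal{C}$ consist of the paths of length $t+1\leq s$ whose first alarm occurs at time $t$. Let $\mathcal{D}$ consist of the paths of length $s$ with no alarm. These families are adapted and cover all paths as required.

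Fix $\rho=(i_0,\ldots,i_t)$ with $t\leq s$. For $k<t$, define $\bar h_k$ like $h_k$, but keep only the continuations that avoid $i_l$ at time $l$ for every $k<l\leq t$. Then $\bar h_k\leq h_k$. Put
$$
\Phi_\rho=\nu(\rho)\varphi(x_t+h_t)\prod_{k<t}\mathbf{1}\{x_k+\bar h_k<0\},
\qquad
S_t=\sum_{\rho}\E\Phi_\rho,
$$
where the sum is over paths of length $t$. By (\ref{I-concat}), the first expectation in the lemma is at most $d\sum_{t<s}S_t$. The second is at most $S_s$, because for $t=s$ none of the $\bar h_k$ involves $g_{i_s}$. It suffices to prove that $S_t\leq(t+1)F(s,\bm{g})$.

We claim that replacing $A'$ by $A$ cannot decrease $\E\Phi_\rho$. Condition on $\bm{g}$, on the matrices $A'(l)$ with $l>t+1$, and on row $i_{l-1}$ of $A(l)$ for each $l\leq\min(t+1,s)$. This fixes $w(\rho)$ and $h_t$. For these $l$, let $O_l$ and $O_l'$ be the rows other than $i_{l-1}$ in $A(l)$ and $A'(l)$. Only finitely many of them matter.

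The height $x_k$ is a nondecreasing function of the $O_l$ with $l\leq k$. The number $\bar h_k$ is a nondecreasing function of the $O_l'$ with $l\geq k+2$. Also,
$$
\nu(\rho)\varphi(x_t+h_t)=e^{\beta w(\rho)}\min(e^{-\beta x_t},e^{\beta h_t})
$$
is nonincreasing in $x_t$. Now fix the variables at all times except one time $l$. The indicators with $k<l$ do not involve $O_l$, and the remaining factors do not involve $O_l'$. Hence $\Phi_\rho$ is the product of a bounded nonincreasing function of $O_l$ and one of $O_l'$. By association, substituting $O_l$ for $O_l'$ does not decrease its mean.

This argument remains valid after substitutions at other times, so we can make them all in turn. Finally, replacing $A'(l)$ by $A(l)$ for $l>t+1$ does not change the law. The claim follows.

After the replacement, put
$$
\zeta_j=\exp\beta\bigl((A_t)_{ij}+(A(t+1)\otimes\cdots\otimes A(s)\otimes\bm{g})_j\bigr),
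\qquad
\zeta=\sum_j\zeta_j.
$$
Then $F(s,\bm{g})=\E\min(1,\zeta)$. Sorting all paths of length $s$ by the last time $k\leq t$ at which they meet $\rho$, we obtain
$$
\zeta=\zeta_{i_t}+\sum_{k<t}e^{\beta(x_k+\bar h_k)}.
$$
Thus $\Phi_\rho>0$ implies $\zeta-\zeta_{i_t}\leq t$. Summing the shares of paths with a common endpoint gives
\[
S_t\leq\E\sum_j\min(1,\zeta_j)\mathbf{1}\{\zeta-\zeta_j\leq t\}
\leq\E\min(\zeta,t+1)\leq(t+1)F(s,\bm{g}).
\qedhere
\]
\end{proof}

The second bound compares independent marks of probability $p^k$ with $k$ consecutive favourable blocks of the system itself. Its loss is exponential in the length of one block, but only linear in the number of blocks.

\begin{lemma}\label{L-convert}
Let $r\geq1$ and $0<p\leq\Prob(M_r\geq y)$. Assume that the system is unimodular, or that
\begin{equation}\label{I-back}
nd^{2r}\,\E\varphi(M_{nr}^*-ny)<1
\quad\text{for some integer }n\geq1.
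\end{equation}
Let $Y\in\mathbb{R}$ and $k\geq0$, and let each entry of $\bm{g}$ equal $-Y$ with probability $p^k$, and $\varepsilon$ otherwise. Then, for all $s\geq0$,
$$
F(s,\bm{g})\leq(2+kd^{2r})\,\E\varphi(M_{s+kr}-Y-ky).
$$
\end{lemma}

\begin{proof}
Divide the matrices after time $s$ into blocks of length $r$. Consider a block with product $B$. Given the matrices, let each node $j$ independently choose at most one successor, taking $j'$ with probability
\begin{equation}\label{I-succ}
\frac{p\,\mathbf{1}\{(B\otimes\bm{0})_j\geq y\}}{\Prob(M_r\geq y)}\,
e^{\beta(B_{jj'}-(B\otimes\bm{0})_j)}
\leq e^{\beta(B_{jj'}-y)}.
\end{equation}
The choices in different blocks are made independently. Following successors from $j$ gives a \emph{line} $j(0)=j,j(1),\ldots$, which dies when there is no successor.

Let $Q(j,j')$ be the unconditional probability that $j$ chooses $j'$. This invariant kernel has row sums $p$ and constant column sums, which we denote by $\bar p$.

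Call two nodes close if some node can be reached from both in exactly $r$ steps. Each node is close to at most $d^{2r}$ nodes, itself included. Nodes that are not close use disjoint rows, so their choices in a block are independent. Two lines are \emph{in contact} at stage $l$ if both are alive and their positions are close.

By induction on $l$, the probability that the lines from $j$ and $j'$ are at $z$ and $z'$ at stage $l$, with no earlier contact, is at most $Q^l(j,z)Q^l(j',z')$. Sum over the first stage of contact, and follow only the first line afterwards. This gives
\begin{equation}\label{I-contact}
\sum_{j'}\Prob\bigl(j(k)=z,\ \text{contact with the line of }j'\text{ before stage }k\bigr)
\leq Q^k(j,z)\,d^{2r}\sum_{l<k}\bar p^{\,l}.
\end{equation}

We show that $\bar p\leq1$. In the unimodular case, $\bar p=p$. Otherwise suppose that $\bar p>1$, and let $Z$ count the lines located at a given node at stage $n$. Then $\E Z=\bar p^{\,n}$. Any two such lines are in contact at stage $n-1$, so (\ref{I-contact}) yields $\E Z^2\leq nd^{2r}\bar p^{\,2n}$. Hence $\Prob(Z>0)\geq1/(nd^{2r})$. On the other hand, conditioning on the matrices and using (\ref{I-succ}) gives
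$$
\Prob(Z>0)\leq\E\varphi(M_{nr}^*-ny).
$$
This contradicts (\ref{I-back}).

Now put $c_j=\varphi((A_s)_{ij}-Y)$, and let $S$ be the sum of $c_j$ over the lines alive at stage $k$. Write $\E'$ for expectation given $A(1),\ldots,A(s)$, and put $a=\E'S=p^k\sum_jc_j$. By Jensen's inequality, $F(s,\bm{g})\leq\E\min(1,a)$.

Pairs of lines without contact contribute at most $a^2$ to $\E'S^2$. Since $c_j\leq1$, the other pairs contribute at most $kd^{2r}a$ by (\ref{I-contact}). The Cauchy--Schwarz inequality then gives
$$
\E'\min(1,S)\geq\E'\frac{S}{1+S}\geq\frac{a^2}{a+\E'S^2}\geq\frac{\min(1,a)}{2+kd^{2r}}.
$$
By (\ref{I-succ}), the expectation of $S$ given all the matrices is at most $e^{\beta(M_{s+kr}-Y-ky)}$. Another application of Jensen's inequality yields $\E\min(1,S)\leq\E\varphi(M_{s+kr}-Y-ky)$, which completes the proof.
\end{proof}

\section{An Error Analysis}

We can now estimate the distance between the two bounds. Put
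$$
\delta_m=\left(\frac{\log d\,\log(dm)}{m}\right)^{1/4}.
$$

\begin{theorem}\label{T-main}
Let a system satisfying (A1)--(A3) be unimodular or undirected. Under (B), for all $0<\beta\leq\infty$ and $m\geq1$,
$$
0\leq U_m-L_m\leq130\,\sigma\delta_m.
$$
Under (C), the same holds with $130\,\sigma$ replaced by a number depending only on $d$ and on the laws of the entries in one row.
\end{theorem}

\begin{proof}
It suffices to treat finite $\beta$. Indeed, $L_m$ converges to its max-plus value as $\beta\to\infty$, and $U_m$ is never smaller than its max-plus value.

Put $\ell=\max_{t\leq m}L_t$ and
$$
N=dm,\qquad\alpha=11\delta_m^2,\qquad v=\sigma\sqrt{\alpha},\qquad\kappa=\sqrt{\alpha}/\sigma.
$$
In Steps 1--5 we prove that
\begin{equation}\label{I-goal}
U_m\leq\ell+11v,
\end{equation}
assuming that $\alpha\leq1$ and, under (C), that $m$ exceeds a suitable constant. The condition $\alpha\leq1$ forces $m>50$. Let $u$ be the least even integer with $\alpha u\geq13\log N$. Then $\alpha u\leq15\log N$, and therefore $\alpha m\geq8u\log d$. Since also $u\geq13\log N$, we have
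\begin{equation}\label{I-par}
u\leq\frac{\alpha m}{5},
\qquad
e^{-\alpha u}\leq N^{-13},
\qquad
md^{2u}e^{-\alpha m/2}\leq N^{-13}.
\end{equation}

\medskip\noindent
\emph{Step 1: the choice of $\theta$.}
Subtract $\ell+5v$ from all finite entries. From now on the notation refers to the shifted system, for which we must prove $U_m\leq6v$. Lemma~\ref{L-conc} gives
\begin{equation}\label{I-rare}
\E e^{\kappa M_t}\leq e^{-4\alpha t},\qquad t\leq m.
\end{equation}
Let $\theta$ be the largest number in $(0,\beta]$ such that
\begin{equation}\label{I-theta}
\E e^{\theta M_t}\leq e^{-\theta vt}\qquad\text{for all }t\leq u.
\end{equation}
By (\ref{I-rare}) and Jensen's inequality, $\min(\kappa,\beta)$ has this property. The supremum is attained by Fatou's lemma.

By (\ref{I-sum}), $G_1(\theta)\leq d^{1-\theta/\beta}e^{-\theta v}$. This is at most one if $\theta=\beta$. It is also at most one if $\beta(1-1/m)\leq\theta<\beta$, since then $\theta v\geq\alpha\geq m^{-1}\log d$. In both cases $U_m\leq U_1\leq0$. We may therefore assume that
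$$
\kappa\leq\theta<\beta(1-1/m).
$$

\medskip\noindent
\emph{Step 2: tails of the entries.}
We verify that the transforms in (\ref{I-theta}) are finite slightly beyond $\theta$, and that
\begin{gather}
\E\bigl[e^{\theta(M_t+2vt)};\ M_t+2vt>vm\bigr]\leq1,
\qquad t\leq u,\label{I-tail}\\
\E\min(e^{\beta(a-z)},e^{\theta(a-z)})\leq m\,\E\varphi(a-z+vu),
\qquad z\geq0,\label{I-over}
\end{gather}
where $a$ is any finite entry.

Under (B), finiteness is clear. We have $M_t+2vt\leq\sigma u\leq vm$, which gives (\ref{I-tail}). If $a\leq z$ almost surely, the left side of (\ref{I-over}) equals $\E\varphi(a-z)$. Otherwise $a-z+vu\geq0$ almost surely, because $vu\geq\sigma$. The right side then equals $m$, while the left side is at most $\E e^{\theta M_1}\leq1$.

Under (C), we first find constants $\theta_0<\theta_1$ and $C_1$ with
\begin{equation}\label{I-steep}
\theta\leq\theta_0,
\qquad
\E e^{\theta_1(M_t+2vt)}\leq e^{C_1t}\quad(t\leq m).
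\end{equation}
If $\beta\leq1/(2\sigma)$, take $\theta_0=1/(2\sigma)$ and $\theta_1=1/\sigma$, and use (\ref{I-conc}).

Suppose that $\beta>1/(2\sigma)$, and let $\bar a$ be the largest entry in a row before the shift. By (\ref{I-sum}) and Lemma~\ref{L-simple}, the shift lies between $\E\bar a$ and $c_1=\E\bar a+\sigma(6+3\log d)$. Thus (\ref{I-theta}) implies $\theta^{-1}\log\E e^{\theta\bar a}\leq c_1$.

Let $\Theta=\sup\{s:\E e^{s\bar a}<\infty\}$. The function $s^{-1}\log\E e^{s\bar a}$ tends to infinity as $s\uparrow\Theta$. For $\Theta=\infty$, this holds because $\bar a$ is unbounded. For finite $\Theta$, the logarithm of the density of some entry is concave with limiting slope $-\Theta$, so its transform diverges at $\Theta$. Hence $\theta\leq\theta_0$ for a constant $\theta_0<\Theta$. Choose $\theta_1\in(\theta_0,\Theta)$. Since $M_t\leq\max_\pi w(\pi)+2\sigma t\log d$, summing over the at most $d^t$ paths proves (\ref{I-steep}).

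The left side of (\ref{I-tail}) is now at most $\exp(C_1u-(\theta_1-\theta_0)vm)$. This is at most one for large $m$, because $u/(vm)\leq\sqrt{\alpha}/\sigma\to0$.

For a log-concave law, the distribution of $a-z$ given $a>z$ is stochastically nonincreasing in $z$. The shift is at least $\E\bar a$ for every $\beta$. Hence $\E[e^{\theta_0(a-z)}\mid a>z]$ is bounded by a constant for $z\geq0$. Splitting the left side of (\ref{I-over}) at $a=z$ proves that inequality for large $m$.

\medskip\noindent
\emph{Step 3: a favourable block.}
By maximality of $\theta$ and continuity, equality holds in (\ref{I-theta}) for some $t\geq1$. Let $r$ be the largest multiple of $t$ not exceeding $u$, so that $r>u/2$. Put $X=e^{\theta(M_r+2vr)}$ and $\xi=\theta vr\geq6\log N$. Supermultiplicativity gives $\E X\geq e^\xi\geq N^3\xi$.

If $\Prob(X\geq e^{\theta h})<e^{-\theta h}$ for all $0<h\leq vm$, then integration and (\ref{I-tail}) give $\E X\leq2+\theta vm\leq2+m\xi$. This is impossible. Hence there is $h\in(0,vm]$ such that
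$$
\Prob(M_r\geq y)\geq p,
\qquad\text{where }y=h-2vr,\quad p=e^{-\theta h}.
$$

Put $n=\lfloor m/(2r)\rfloor$, so that $m/4\leq nr\leq m/2$. We check (\ref{I-back}) for an undirected system. Reversal of paths shows that
$$
\E M_t^*\leq\E M_{t+1}-\E M_1.
$$
Indeed, with independent entries $M_t^*$ has the law of $M_t$, and superadditivity applies. With node weights, $M_t^*$ has the law of $M_{t+1}-M_1$. By Lemma~\ref{L-simple}, it follows that $\E M_t^*\leq-5vt+\sigma(1+\log d)$ for $t<m$. Lemma~\ref{L-conc} then gives $\E e^{\kappa M_t^*}\leq Ne^{-4\alpha t}$, and so
$$
nd^{2r}\,\E\varphi(M_{nr}^*-ny)\leq Nmd^{2u}e^{-2\alpha nr}\leq N^{-12}.
$$

Thus Lemma~\ref{L-convert} applies to both classes of systems. Denote its vector by $\bm{g}(Y,k)$, and put $T=\lceil m/2\rceil$. For $s\leq T$ and $k\leq n$, that lemma and (\ref{I-rare}) give
$$
F(s,\bm{g}(Y,k))\leq md^{2u}e^{-\kappa(Y+kh+2vkr)}.
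$$
By (\ref{I-par}), we conclude that
\begin{equation}\label{I-marks}
F(s,\bm{g}(Y,k))\leq N^{-13}
\qquad\text{whenever }Y+kh+2vkr\geq vm/2.
\end{equation}

\medskip\noindent
\emph{Step 4: reduction to flat paths.}
For a path $\pi$, put
$$
\mu(\pi)=\nu(\pi)e^{\theta x(\pi)}=e^{\beta w(\pi)-(\beta-\theta)x(\pi)}.
$$
The \emph{mass} of a random family of paths is the expected sum of $\mu$ over it. All paths of length $t$ together have mass $G_t(\theta)$.

Put $\eta=5\theta^{-1}\log N$. Call a path of length $t$ \emph{flat} if $x_k\leq\eta$ for all $k\leq\min(t,u/2)$. Let $\Gamma=\max_{0\leq t\leq T}G_t(\theta)$, which is finite. Let $\Gamma_0$ be the corresponding maximum for flat paths.

By (\ref{I-concat}), $\mu$ is submultiplicative under concatenation. Independence and (A3) therefore give the following rule. If an adapted family has mass $q$, then the paths of a given length $t\leq T$ with an initial segment in it have mass at most $q\Gamma$. Those whose remainder after such a segment is flat have mass at most $q\Gamma_0$.

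Consider a path of length $t\leq T$. Let $s$ maximize $x_k$ over $0\leq k\leq\min(t,u)$. Choose a nonnegative integer multiple $Y$ of $1/\theta$ with $Y\leq x_s<Y+1/\theta$.

For each pair $(s,Y)$, apply Lemma~\ref{L-cut} with all entries of $\bm{g}$ equal to $-Y$. Let $\mathcal{P}(s,Y)$ consist of the members of $\mathcal{C}$ with height below $Y+1/\theta$, and the members of $\mathcal{D}$ with height in $[Y,Y+1/\theta)$. This family is adapted, and our path has an initial segment in it. Since $ds^2+s+1\leq N^2$, its mass is at most
$$
q(s,Y)=N^2e^{\theta Y+1}\,\E\varphi(M_s-Y).
$$
Sum the two geometric series corresponding to $Y\leq M_s$ and $Y>M_s$. Using $(\beta-\theta)/\theta\geq1/m$ and (\ref{I-theta}), we obtain
$$
\sum_Yq(s,Y)\leq eN^2(m+3)\,\E e^{\theta M_s}\leq eN^2(m+3)e^{-\theta vs}.
$$

For $s>u/2$, the last factor is at most $N^{-5}$. For $s\leq u/2$, the segments of height at most $Y+1/\theta-\eta$ have mass at most $N^{-5}q(s,Y)$. After any higher segment, the remainder of our path is flat, by (\ref{I-concat}) and the choice of $s$. As $e(u+1)(m+3)\leq N^2$, summation over $s$ gives $\Gamma\leq N^4(N^{-5}\Gamma+\Gamma_0)$. Therefore
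\begin{equation}\label{I-flat}
\Gamma\leq2N^4\Gamma_0.
\end{equation}

\medskip\noindent
\emph{Step 5: the mass of flat paths.}
Put $b=nh$. We sort the flat paths of length $t\leq T$ by the first exit of their height from $[-b,\eta]$. In each of the cases below, Lemma~\ref{L-cut} is applied to the part of the path before the exit, with $F\leq N^{-13}$. Only members of $\mathcal{C}$ of height at most $\eta$ are needed. Their mass is at most $N^2e^{\theta\eta}N^{-13}=N^{-6}$.

\smallskip
(a) \emph{The first exit is upward, at time $s+1$.} Flatness gives $s+1>u/2$. Let the entries of $\bm{g}$ have the law of $M_1-\eta+vu$. By independence of the rows and (\ref{I-rare}),
$$
F(s,\bm{g})=\E\varphi(M_{s+1}-\eta+vu)\leq e^{\alpha u-4\alpha(s+1)}\leq N^{-13}.
$$
Suppose that $\rho\in\mathcal{D}$ has $z=\eta-x(\rho)\geq0$. Extend it by an arc of weight $a$ to a path $\pi$ with $x(\pi)>\eta$. Since $x(\pi)\geq\max(\eta,x(\rho)+a)$, we have
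$$
\mu(\pi)\leq\nu(\rho)e^{\theta\eta}\min(e^{\beta(a-z)},e^{\theta(a-z)}).
$$
By (\ref{I-over}), the mean of the right side over $A(s+1)$ is at most $mN^5\nu(\rho)f(x(\rho))$. All these extensions thus have mass at most $dm(s+1)N^5N^{-13}\leq N^{-6}$.

\smallskip
(b) \emph{The first exit is downward, at time $s+1$.} Use $\bm{g}(-b,n)$, which satisfies (\ref{I-marks}). Suppose that $\rho\in\mathcal{D}$ has $x(\rho)\geq-b$, so that $f(x(\rho))=e^{-\theta b}$. Every one-step extension $\pi$ with $x(\pi)<-b$ then has $\mu(\pi)\leq\nu(\rho)f(x(\rho))$. These extensions have mass at most $d(s+1)N^{-13}\leq N^{-6}$.

\smallskip
(c) \emph{There is no exit.} Let $k\in\{0,\ldots,n\}$ be least with $x_t\geq-kh$. Then $x_t\leq\eta+h-kh$. Put
$$
k'=\min\bigl(n,\ k+\lceil vm/(2h)\rceil\bigr),
$$
and use $s=t$ with $\bm{g}(-kh,k')$. Either value in the minimum satisfies (\ref{I-marks}). Here $f(x_t)=e^{-\theta k'h}$ and $(k'-k+1)h\leq3vm$. So the paths of this kind that belong to $\mathcal{D}$ have mass at most
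$$
(t+1)N^{-13}e^{\theta\eta}e^{\theta(k'-k+1)h}\leq N^{-6}e^{3\theta vm}.
$$

\smallskip
Counting the values of $s$ and $k$, there are at most $2T+n+1\leq N$ cases. The extensions in (a) and (b) form adapted families, so the rule of Step~4 gives
$$
\Gamma_0\leq2N^{-5}(\Gamma+e^{3\theta vm}).
$$
Together with (\ref{I-flat}) and $N\geq8$, this implies $\Gamma\leq e^{3\theta vm}$. By submultiplicativity, $G_m(\theta)\leq\Gamma^2$. Hence $U_m\leq6v$, and undoing the shift proves (\ref{I-goal}).

\medskip\noindent
\emph{Step 6: from $\ell$ to $L_m$.}
We have $11v\leq37\sigma\delta_m$. Under (B), the choice $\theta=\beta$ shows that $U_1-L_1\leq\sigma$, so (\ref{I-goal}) also holds when $\alpha>1$. Under (C), Lemma~\ref{L-simple} covers the bounded range of excluded $m$. Thus, for all $m$,
$$
U_m\leq\max_{t\leq m}L_t+K\delta_m\leq\lambda+K\delta_m,
$$
where $K=37\sigma$ under (B), and $K$ is a constant under (C).

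The sequence $\Delta_m=m\lambda-\E M_m$ is subadditive. Since $\lambda\leq U_m$, there is $t\leq m$ with $\Delta_t\leq Kt\delta_m$. The remainder $m'$ of $m$ on division by $t$ is less than $m/2$, and $\Delta_m\leq Km\delta_m+\Delta_{m'}$. If $m'\geq1$, then $m'\delta_{m'}\leq2^{-3/4}m\delta_m$. Induction gives $\Delta_m\leq2.5Km\delta_m$. Therefore $U_m-L_m\leq3.5K\delta_m$, as required.
\end{proof}

Say that two systems \emph{agree to depth $m$} if their graphs of paths of length at most $m$ from the chosen nodes are isomorphic, by an isomorphism that preserves the joint law of the weights.

\begin{corollary}\label{C-local}
Suppose that two systems satisfying (A1)--(A3) agree to depth $m$, and that one of them meets the conditions of Theorem~\ref{T-main}. Then, at every $\beta$, their growth rates differ by at most the bound in that theorem.

In particular, let undirected transitive graphs of bounded degree converge locally, and equip them with i.i.d.\ node or arc weights of a fixed law satisfying (B) or (C). Then their growth rates converge to that of the limit graph, uniformly in $0<\beta\leq\infty$.
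\end{corollary}

\begin{proof}
The two systems have the same interval $[L_m,U_m]$, and it contains both growth rates.
\end{proof}

The next consequence extends the formula of \cite[Theorem~3.6]{CV} beyond the lattice. It also gives an analogue of the Kahane--Peyri\`ere criterion \cite{KP} for the quenched and annealed free energies to coincide.

\begin{corollary}
Under the conditions of Theorem~\ref{T-main}, $\lambda=\inf_mU_m$. Suppose in addition that (B) holds and $\beta<\infty$, and put $W_m(j)=e^{\beta(A_m)_{ij}}/G_1(\beta)^m$. Then $\lambda=\beta^{-1}\log G_1(\beta)$ if and only if
$$
\sum_j\E[W_m(j)\log W_m(j)]\leq0\qquad\text{for all }m\geq1.
$$
\end{corollary}

\begin{proof}
The first assertion is immediate. The function $\gamma\mapsto\log\sum_j\E W_m(j)^\gamma$ is convex and vanishes at $1$. Its derivative there is the displayed sum. The function takes a negative value in $(0,1)$ exactly when this derivative is positive, and such a value is equivalent to $U_m<\beta^{-1}\log G_1(\beta)$.
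\end{proof}

We do not know the best exponent in Theorem~\ref{T-main}, but under (B) it cannot exceed $1/2$. To see this, take $\beta=\infty$ and a $(2\times2)$-matrix with independent symmetric signs on the diagonal. Let both other entries equal $-b$, where $b=C\sqrt{m\log m}$ and $C$ is large. Let $S_t$ and $S_t'$ be the partial sums of the two diagonal entries.

Then $M_t\geq\max(S_t,S_t')-b-1$, and taking $t$ to be a large multiple of $b^2$ gives $\lambda\geq c/b$ for some $c>0$. On the other hand, $M_m=S_m$ unless the range of $S'-S$ up to time $m$ exceeds $b-1$. This event has probability at most $m^{-2}$, so $L_m\leq2m^{-2}$. Hence $\lambda-L_m$ is at least of order $(m\log m)^{-1/2}$, although $d=\sigma=2$.

\section{A Counterexample for Directed Graphs}

Unimodularity or reversal of paths was used only to keep the lines in Lemma~\ref{L-convert} from merging too quickly. Without some such condition, the conclusions are false.

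\begin{theorem}\label{T-counter}
There are an integer $d$, a number $p\in(0,1)$, and vertex-transitive directed graphs $H_1,H_2,\ldots,H_\infty$ of in-degree and out-degree at most $d$, with the following properties.
\begin{enumerate}
\item If $R\geq2m$, the balls of radius $m$ in $H_R$ and $H_\infty$ are isomorphic. Distances are measured without regard to direction.
\item With i.i.d.\ Bernoulli$(p)$ node weights and any $\beta\in[10\log d,\infty]$,
$$
\lambda(H_R)\geq\frac34\quad\text{for all finite }R,
\qquad
\lambda(H_\infty)\leq\frac{7}{10}.
$$
\end{enumerate}
In particular, $\inf_mU_m>\lambda$ on $H_\infty$.
\end{theorem}

\begin{proof}
The graphs describe a stack whose symbols are copied to a permanent record only after they have been buried to depth $R$. Put
$$
q=2^{184},\qquad D=(4q+4)^{20},\qquad p=2^{-60}/D.
$$

Let $\mathbb{T}_q$ be the set of sequences $x=(x_k)_{k\leq l}$ with terms in $\mathbb{Z}/q\mathbb{Z}$, finitely many of them nonzero. The integer $l$ is the level of $x$. The parent $x^-$ is obtained by deleting the last term. Define $\mathbb{T}_D$ likewise. Let $\mathcal{Y}$ be the free abelian group with generators $e(l,a)$, where $l\in\mathbb{Z}$ and $a\in\mathbb{Z}/q\mathbb{Z}$.

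All the graphs have node set $\mathbb{T}_q\times\mathbb{T}_D\times\mathcal{Y}$. From a node $(x,z,y)$ with $x$ of level $l$, the graph $H_R$ has
\begin{itemize}
\item $q$ \emph{push} arcs, to $(x',z^-,y+e(l,x_{l-R}))$, where $x'$ is any child of $x$;
\item $D$ \emph{pop} arcs, to $(x^-,z',y)$, where $z'$ is any child of $(z^-)^-$.
\end{itemize}
For $R=\infty$, read $x_{l-R}$ as $0$. The out-degree is $q+D$, and the in-degree is $d=D+qD^2$.

The following maps are automorphisms. We may translate $y$. We may shift the indices of $x$ together with the first index of the generators. We may add a finitely supported sequence $(c_k)$ to $x$, while replacing $e(l,a)$ by $e(l,a+c_{l-R})$, with $c_{l-\infty}=0$. Finally, we may shift $z$ or add such a sequence to it. These maps generate a transitive group.

Take as root the node with both sequences zero of level $0$, and $y=0$. Within distance $m$ of it, the level of $x$ lies in $[-m,m]$, and $x_k=0$ for $k\leq-m$. If $R\geq2m$, every symbol recorded in this ball is $0$, as it is in $H_\infty$. This proves the first assertion.

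Now let $\beta=\infty$. Call a step \emph{rewarded} if the node it reaches has weight one at that time. After $k$ steps from the root, $z$ is one of the $D$ children of a node of $\mathbb{T}_D$ that depends only on $k$. After a push, $z$ itself depends only on $k$. The choice of $z$ in a pop has no effect on the later possibilities.

Suppose that $R$ is finite. Make $b+R+1$ pushes, choosing the first $b$ symbols freely and the others equal to zero. The $q^b$ choices give distinct records $y$. Follow each with $3b$ pops. These preserve $y$, so different choices meet independent weights.

Each pop can be rewarded with probability $1-(1-p)^D\geq2^{-61}$, independently of the others. Thus some choice has all its pops rewarded with probability at least
$$
1-\exp(-q^b2^{-183b})=1-\exp(-2^b).
$$
Letting $b\to\infty$ gives $\lambda(H_R)\geq3/4$.

Next consider paths of $t$ steps in $H_\infty$. There are $(q+1)^t$ trajectories of $x$, and each determines the nodes reached by its pushes. The probability that some path has at least $t/20$ rewarded pushes is therefore at most
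$$
(q+1)^t2^tp^{t/20}\leq2^{-t}.
$$

Call a pop \emph{fresh} if it takes $x$ to a new lowest level. In $H_\infty$, the record $y$ depends only on the pattern of pushes and pops. After a fresh pop, $x$ is the zero sequence of its level. Each of the $2^t$ patterns thus leaves only $D$ possible nodes at every fresh pop. The probability that some path has at least $t/20$ rewarded fresh pops is at most
$$
4^t(Dp)^{t/20}=2^{-t}.
$$
The other pops are no more numerous than the pushes, so there are at most $t/2$ of them. Hence $\lambda(H_\infty)\leq1/2+1/10=3/5$.

By (\ref{I-sum}), passing to finite $\beta$ increases each growth rate by an amount between $0$ and $\beta^{-1}\log d\leq1/10$. This proves the second assertion. Finally, $U_m$ has the same value on $H_\infty$ as on $H_{2m}$, where it is at least $3/4$.
\end{proof}

\end{document}
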